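\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\Law}{\mathscr L}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Unconditional Representations of the Conditional Score for Arbitrary Priors and Nonlinear, Non-Gaussian Inverse Problems}
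\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based diffusion models can sample the posterior of a Bayesian inverse problem once the conditional score is known. Schneider, Duong, Lassas, de Hoop and Helin showed that this score is obtained from one measurement-independent function by affine transformations. Their theorem requires a linear forward map, Gaussian noise, and a prior carried by the Cameron--Martin space of the diffusion. We remove the support condition and determine how far the other two can be relaxed. The identity holds on any separable Hilbert space, for every prior with a first moment and every exponential-family likelihood whose natural parameter is linear in the unknown. Photon-counting tomography is an example. We also prove a necessary and sufficient condition, with no assumption on the observation model. For a nonlinear forward map with Gaussian noise, the least number of extra inputs in a continuous representation is the dimension of the span of its components modulo affine functions. Adapting the noising process to the forward map lowers this cost. With $n$ unknowns, $m$ measurements and a $C^1$ map of full rank, inputs of dimension $\max(n,m)+1$ suffice in place of $n+m$, and the $+1$ cannot be removed in general.
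\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, an unknown function is inferred from indirect measurements and the answer is a posterior distribution \citep{stuart}. Score-based diffusion models \citep{song} allow the prior to be learned from examples. To draw posterior samples they need the conditional score, which depends on the noisy state $x$ and on the measurement $y$.

There are three main ways to obtain it. The \emph{first} corrects a pretrained prior score during sampling \citep{chung}. This calls the forward map at every step and is in general approximate. The \emph{second} learns a function of the pair $(x,y)$ \citep{baldassari}, which has the right target but a larger input. The \emph{third} is the unconditional representation of the conditional score (UCoS) of \citet{ucos}. For data $y=Au+\epsilon\in\R^m$ with $\epsilon\sim\cN(0,\Gamma)$, and a diffusion with covariance $\cC$, their Theorem~3.7 states that
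\begin{equation}\label{eq:ucos}
 s(x,t;\mu^y)=\lambda(t)\Big(r_t\big(\lambda(t)x+b(y)\big)-e^{t/2}x\Big),
 \qquad \lambda(t)=(e^{t/2}-e^{-t/2})^{-1},
\end{equation}
with the shift $b(y)=\cC A^*\Gamma^{-1}y$. The function $r_t$ is learned offline, its input has the size of the unknown, and sampling needs no evaluations of $A$.

Besides linearity and Gaussian noise, that theorem assumes that the prior $\mu$ is carried by the Cameron--Martin space of $\cC$. This is restrictive: it excludes the Brownian motion prior on $L^2(0,1)$ for every trace-class $\cC$ (Remark~\ref{rem:compare}). Schneider et al.\ leave open whether a comparable structure exists in nonlinear or non-Gaussian problems, and they ask how the noising process should be chosen. We remove the support condition, answer the first question, and answer the second as far as the input dimension is concerned.

\subsection{Related work}

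We use the function-space score of \citet{pidstrigach} and its conditional version \citep{baldassari}. For linear Gaussian problems in $\R^n$, \citet{eps} derive the identity for general Gaussian interpolants and observe that the shifted input is a sufficient statistic. \citet{zilberstein} reduce such problems to anisotropic denoising. The recent survey of \citet{duong} states \eqref{eq:ucos} under the Cameron--Martin condition and lists nonlinear and non-Gaussian conditioning as open.

Several ideas below have earlier sources. In finite dimensions, the correspondence between linear tilts of a measure and shifts of a Gaussian observation underlies stochastic localization \citep{eldan}. \citet{montanari} builds samplers from general observation processes, including sequential ones. The product form in our converse is the one that \citet{jamison} found for reciprocal processes that are Markov; see also \citet{debortoli}, who determine when bridge matching preserves a coupling. Those results concern whole paths and use positive transition densities. Ours uses one conditional mean at one time and allows mutually singular transition laws, in which case the product form needs a correction.

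Diffusing a parameter together with its image under the forward map is used in practice, combined with approximate guidance \citep{yao}. Our argument for discarding coordinates of this pair is modelled on the probabilistic embedding theorem of \citet{bgs}. The use of the Borsuk--Ulam theorem against continuous encoders comes from \citet{devore}.

\subsection{Main contribution}

\begin{itemize}
\item Theorem~\ref{thm:identity} proves \eqref{eq:ucos} for every prior with a first moment and every likelihood of the form $\exp(\ip{\eta(y)}{u}-\psi(u))$, on any data space. It contains Theorem~3.7 of \citet{ucos}.
\item Theorem~\ref{thm:converse} characterizes when \eqref{eq:ucos} holds, for an arbitrary prior and an arbitrary observation model. In finite dimensions, the likelihoods above are the only ones.
\item Theorem~\ref{thm:cost} bounds from below the number of extra inputs needed for other likelihoods when the noising process is kept. The bound is attained for every continuous forward map with Gaussian noise.
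\item Theorem~\ref{thm:adapted} gives exact representations for nonlinear forward maps and non-Gaussian noise by adapting the noising process. One extra input suffices whenever the derivative of the forward map is almost surely surjective. Theorem~\ref{thm:optimal} gives the corresponding lower bound.
\end{itemize}
Section~\ref{sec:conv} bounds the error of the resulting sampler and Section~\ref{sec:ex} gives examples. The proofs are in the appendices.

\section{Background}

\subsection{Score-based diffusion models in infinite dimensions}

Let $H$ be a real separable Hilbert space of finite or infinite dimension. Let $\cC$ be an injective, positive, self-adjoint trace-class operator with orthonormal eigenbasis $(e_j)$ and eigenvalues $(\gamma_j)$. We write $H_\cC=\cC^{1/2}(H)$ for its Cameron--Martin space and $P_d$ for the projection onto the span of $e_1,\dots,e_d$. A \emph{prior} is any Borel probability measure $\mu$ on $H$ with $\int\|u\|\,\mu(\dd u)<\infty$; the moment is needed to define the score. The Ornstein--Uhlenbeck (OU) process is
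\[
 \dd X_t=-\tfrac12X_t\,\dd t+\cC^{1/2}\,\dd B_t,\qquad X_0\sim\mu .
\]
For fixed $t>0$ put $\lambda=\lambda(t)$ and $\tau=(e^t-1)^{-1}$. Since $\lambda e^{-t/2}=\lambda^2(1-e^{-t})=\tau$,
\begin{equation}\label{eq:U}
 U:=\lambda X_t=\tau X_0+W,\qquad W\sim\cN(0,\tau\cC).
\end{equation}

\subsection{Bayesian inverse problems and conditional score}

The measurement $Y$ takes values in a standard Borel space $\cY$. Its law given $X_0=u$ is a probability kernel $K(u,\dd y)$, and $W$ is independent of $(X_0,Y)$. The posterior $\mu^y$ is the law of $X_0$ given $Y=y$. The conditional score is
\[
 s(x,t;\mu^y)=\lambda(t)\big(\E[X_0\mid X_t=x,\,Y=y]-e^{t/2}x\big).
\]
A \emph{shift} is a Borel map $b:\cY\to H$. It defines the task-dependent process
\[
 \xi_t=\lambda(t)X_t+b(Y).
\]
Thus \eqref{eq:ucos} holds $\Law(X_t,Y)$-a.e.\ exactly when $\E[X_0\mid X_t,Y]=r_t(\xi_t)$ a.s.

\section{Generalized UCoS: theory and implementation}\label{sec:theory}

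\subsection{The idea in finite-dimensional space}

Let $H=\R^n$ and $\cC=I$, and let $\ell(y,u)$ be the log-likelihood. The law of $X_0$ given $X_t=x$ and $Y=y$ is proportional to
\begin{equation}\label{eq:finite}
 \exp\Big(\ip{\lambda x}{u}-\frac\tau2\|u\|^2+\ell(y,u)\Big)\mu(\dd u).
\end{equation}
If $y$ and $u$ interact in $\ell$ only through a term $\ip{\eta(y)}{u}$, this law depends only on $\lambda x+\eta(y)$. The rest of $\ell$ need not be quadratic.

In function space, \eqref{eq:finite} comes from translating a Gaussian measure by the unknown, and this translation is singular when $u\notin H_\cC$. We translate by $b(y)$ instead. The resulting density exists for every prior, and it cancels the interaction term of the likelihood.

\subsection{Theoretical foundations in function space}

\begin{theorem}\label{thm:identity}
Let $\mu$ be any prior. Suppose that, for $\mu$-a.e.\ $u$,
\begin{equation}\label{eq:exp}
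 K(u,\dd y)=\exp\big(\ip{\eta(y)}{u}-\psi(u)\big)\,\kappa(\dd y),
\end{equation}
where $\eta:\cY\to H$ and $\psi:H\to\R$ are Borel and $\kappa$ is a $\sigma$-finite measure. Let $t>0$ and
\[
 b=\cC\eta,\qquad r_t(z)=\E[X_0\mid\xi_t=z].
\]
Then \eqref{eq:ucos} holds $\Law(X_t,Y)$-a.e. More precisely, take any $y$ for which Bayes' formula $\mu^y(\dd u)\propto e^{\ip{\eta(y)}{u}-\psi(u)}\mu(\dd u)$ defines a probability measure with a first moment. Then \eqref{eq:ucos} holds for a.e.\ $x$ under the time-$t$ law of the OU process started from $\mu^y$.
\end{theorem}

\begin{remark}\label{rem:compare}
A linear Gaussian problem satisfies \eqref{eq:exp} with $\eta(y)=A^*\Gamma^{-1}y$. The pair $(X_0,\xi_t)$ then has the law of the training pair $(\widetilde X_0,R_t^{-1}\widetilde X_t)$ of \citet[Section~3.3.1]{ucos}, so $r_t$ is their function $r$. Their hypothesis $\mu(H_\cC)=1$ is therefore unnecessary. For $\mu=\cN(0,S)$ that hypothesis makes $\cC^{-1/2}S^{1/2}$ Hilbert--Schmidt, and hence $S^{1/2}$ trace class. This fails for Brownian motion, whose covariance eigenvalues are of order $j^{-2}$.
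\end{remark}

The converse must account for a feature of infinite dimensions: part of the unknown may be determined exactly by its noisy version.

\begin{definition}
A Borel function $f:H\to[0,\infty]$ is \emph{recoverable at time $t$} if $f(X_0)$ is a.s.\ equal to a Borel function of $X_t$. The prior is \emph{ergodic} if $\mu(B)\in\{0,1\}$ for every Borel set $B$ with $B+H_\cC=B$.
\end{definition}

Every prior with $\mu(H_\cC)=1$ is ergodic, and so is every prior in finite dimensions. The same holds for priors that are absolutely continuous with respect to a product measure in the basis $(e_j)$; see Lemma~\ref{lem:ergodic}.

\begin{theorem}\label{thm:converse}
Let the prior $\mu$, the kernel $K$, the shift $b$ and the time $t>0$ be arbitrary. The following are equivalent.
\begin{itemize}
\item[(i)] The identity \eqref{eq:ucos} holds $\Law(X_t,Y)$-a.e.\ for some Borel $r_t:H\to H$.
\item[(ii)] $X_0$ and $Y$ are conditionally independent given $\xi_t$.
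\end{itemize}
If $b=\cC\eta$ with $\eta:\cY\to H$ Borel, they are also equivalent to the following.
\begin{itemize}
\item[(iii)] For $\mu$-a.e.\ $u$,
\[
 K(u,\dd y)=\exp\big(\ip{\eta(y)}{u}-\psi(u)\big)\,\kappa_u(\dd y),
\]
where $\psi:H\to\R$ is Borel and the $\kappa_u$ are measures such that $u\mapsto\kappa_u(B)$ is recoverable at time $t$ for every Borel $B\subset\cY$.
\end{itemize}
If $\mu$ is ergodic, (iii) is equivalent to \eqref{eq:exp}. In that case the identity at one time implies the identity at all times.
\end{theorem}

\begin{remark}
The dependence of $\kappa_u$ on $u$ cannot be dropped. Let $X_0=\theta v$, with $\theta$ a real random variable and $v\notin H_\cC$. Weighted least squares estimates $\theta$ from $P_dU$ with error variance $(\tau\sum_{j\le d}\gamma_j^{-1}\ip{v}{e_j}^2)^{-1}\to0$. So $X_0$ is a function of $X_t$, and every kernel satisfies (iii).
\end{remark}

Condition (ii) also applies to shifts with values outside $\cC(H)$.

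\begin{proposition}\label{prop:rough}
Let $\mu$ be any prior.
\begin{itemize}
\item[(a)] Let $A:H\to\ell^2$ be bounded, with $(Au)_i=\ip{a_i}{u}$. Let $Y_i=\ip{a_i}{X_0}+\epsilon_i$, $i\ge1$, with i.i.d.\ standard normal $\epsilon_i$ independent of $X_0$. Then \eqref{eq:ucos} holds a.e.\ at every $t>0$ with $b(y)=\sum_iy_i\,\cC a_i$.
\item[(b)] If $\dim H=\infty$ and $\cY=\R^m$, there is a linear shift for which (i) holds for every $K$ and every $t>0$.
\end{itemize}
\end{proposition}

Part (a) treats infinite-dimensional data in white noise. Part (b) shows that (iii) needs some restriction on $b$. Its shift merely stores $y$ in directions that the state never visits, which is why we ask for continuity next.

\subsection{The cost of nonlinearity for the OU process}

In this subsection $\cY\subset\R^m$ is open and $K(u,\dd y)=e^{\ell(y,u)}\dd y$, with $\ell$ and $\nabla_y\ell$ continuous on $\cY\times H$. Define the \emph{nonlinear rank}
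\[
 \rho=\max_{y\in\cY}\ \dim\Big(\operatorname{span}\{\partial_{y_i}\ell(y,\cdot):i\le m\}\ \text{modulo continuous affine functions on }H\Big).
\]

\begin{definition}\label{def:rep}
Fix $t>0$. A \emph{representation with $k$ extra inputs} is a pair of continuous maps, independent of the prior,
\[
 \Xi(x,y)=\big(\lambda x+b(x,y),\,c(x,y)\big)\in H\times\R^k,\qquad \Psi:H\times\cY\times H\to H,
\]
with three properties. The map $b$ sends each product of a bounded set and a compact set to a relatively compact set. Each $\Psi(x,y,\cdot)$ is injective. For every prior with finite support in $\cC(H)$ there is a continuous $r:H\times\R^k\to H$ such that
\begin{equation}\label{eq:rep}
 s(x,t;\mu^y)=\Psi\big(x,y,r(\Xi(x,y))\big)\qquad\Law(X_t,Y)\text{-a.e.}
\end{equation}
\end{definition}

When $H=\R^n$, every continuous map $\Xi$ into $\R^{n+k}$ has the required form. In infinite dimensions the compactness of $b$ gives $k$ its meaning, since $H\times\R^m$ is isomorphic to $H$. UCoS has $k=0$ and conditional training has $k=m$.

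\begin{theorem}\label{thm:cost}\leavevmode
\begin{itemize}
\item[(a)] Every representation has $k\ge\rho$.
\item[(b)] Suppose $\ell(y,u)=\ip{\eta(y)}{u}+f(c(y),u)+\ell_0(y)$ with continuous $\eta$, $f$ and $c:\cY\to\R^k$. Then
\[
 \Xi(x,y)=(\lambda x+\cC\eta(y),\,c(y)),\qquad\Psi(x,y,r)=\lambda(r-e^{t/2}x)
\]
is a representation, and \eqref{eq:rep} holds for every prior with a Borel $r$.
\item[(c)] Let $Y=G(X_0)+\epsilon$, with $G:H\to\R^m$ continuous and $\epsilon\sim\cN(0,\Gamma)$ nondegenerate and independent of $X_0$. Then the least possible $k$ is $\rho$, which is the dimension of $\operatorname{span}\{G_1,\dots,G_m\}$ modulo affine functions.
\end{itemize}
\end{theorem}

If no nontrivial combination of the $G_i$ is affine, the OU process therefore allows no saving over conditional training.

\subsection{Noising processes adapted to the forward map}

The saving returns if we diffuse a suitable function of the unknown.

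\begin{assumption}\label{ass:G}
The map $G:H\to\R^m$ is Borel and $\E|G(X_0)|<\infty$. On an open set $\Omega$ with $\mu(\Omega)=1$, it is continuously Fr\'echet differentiable and $\rank DG\ge q\ge1$.
\end{assumption}

Draw $v_1,\dots,v_{q-1}$ independently from $\cN(0,\cC)$ and keep them fixed. Let $V$ be their span and $Q$ the orthogonal projection onto $V^\perp$. Set
\[
 \Phi(u)=(Qu,\,G(u))\in H':=V^\perp\times\R^m,\qquad \cC'=(Q\cC|_{V^\perp})\oplus I_m .
\]
We run the OU process on $H'$, with covariance $\cC'$, from $\Phi(X_0)$. This removes $q-1$ linear coordinates and adds $m$ nonlinear ones, so it uses $m-q+1$ extra inputs.

\begin{theorem}\label{thm:adapted}
Under Assumption~\ref{ass:G}, the following hold for almost every choice of $v_1,\dots,v_{q-1}$.
\begin{itemize}
\item[(a)] For $\mu$-a.e.\ $u$, the derivative $D\Phi(u)$ is bounded below and $u$ is the only point of $\Omega$ with image $\Phi(u)$. In particular $X_0=\Phi^{-1}(\Phi(X_0))$ a.s., for a Borel map $\Phi^{-1}$ that does not depend on the measurement.
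\item[(b)] Suppose that, with Borel $T$ and $\Lambda$,
\begin{equation}\label{eq:expG}
 K(u,\dd y)=\exp\big(T(y)\cdot G(u)-\Lambda(G(u))\big)\,\kappa(\dd y).
\end{equation}
Additive Gaussian noise is the case $T(y)=\Gamma^{-1}y$. Then for each $t>0$ there is a Borel $r_t:H'\to H'$ such that, almost everywhere,
\[
 s(x,t;\Phi_\#\mu^y)=\lambda(t)\Big(r_t\big(\lambda(t)x+(0,T(y))\big)-e^{t/2}x\Big).
\]
\item[(c)] Suppose instead that $K(u,\dd y)=\prod_{i\le m}K_i(G_i(u),\dd y_i)$ with arbitrary kernels $K_i$ on $\R$. Generate the blocks $\Theta_i=G_i(X_0)$, $i\le m$, and $\Theta_{m+1}=QX_0$ in turn. The score at $x$ of the law of $\Theta_i$ given $\Theta_{<i}=\theta$ and $Y=y$ is a function of $(\theta,x,y_i,\dots,y_m)$. This input lies in $\R^{m+1}$ for $i\le m$ and in $H'$ for $i=m+1$, so its dimension never exceeds that of $H'$.
\end{itemize}
\end{theorem}

For $H=\R^n$ and $q=\min(n,m)$ we have $\dim H'=\max(n,m)+1$. No smooth change of variables saves more than one further dimension, and in general none saves even that.

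\begin{theorem}\label{thm:optimal}
Let $H=\R^n$, let $\mu$ be equivalent to Lebesgue measure, and let $G\in C^1(\R^n;\R^m)$ satisfy $\rank DG\le q$. Assume \eqref{eq:expG}, and that neither $G(X_0)$ nor $T(Y)$ lies a.s.\ in a proper affine subspace of $\R^m$. Let $\Phi\in C^1(\R^n;\R^N)$ be $\mu$-integrable and injective on a set of full measure. If \eqref{eq:ucos} holds for the pair $(\Phi(X_0),Y)$ with some covariance, time and shift, then
\[
 N\ge n+m-q .
\]
If $1\le m\le n$ and $G(u)=(u_1,\dots,u_{m-1},|u|^2)$, then $N\ge n+1$, which is the dimension attained in Theorem~\ref{thm:adapted}.
\end{theorem}

\subsection{Matrix-free implementation}

\paragraph{Offline phase.}
Draw $X_0$ from the prior, simulate $Y$, and form $\xi_t$. Under a second moment, $\E\|r_\theta(\xi_t,t)-X_0\|^2$ differs from $\E\|r_\theta(\xi_t,t)-r_t(\xi_t)\|^2$ by a constant, so $r_t$ is learned by regression. For the adapted process, $\Phi(X_0)$ replaces $X_0$, and a second regression of $X_0$ on the least noisy state gives a decoder. No derivative of $G$ is evaluated.

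\paragraph{Online phase.}
The shift $\cC\eta(y)$ or $(0,T(y))$ is computed once per measurement. After that the sampler evaluates only the learned functions.

\section{Convergence analysis}\label{sec:conv}

The functions $r_t$ above need not be Lipschitz, so we give an error bound that assumes no regularity. The argument is a standard one based on the minimum mean-square error (see, e.g., \citealp{aghapour}). We include it to show that the representations lead to a convergent sampler.

Let $F:H\to\R^N$ be a Borel map with $M=\E|F(X_0)|^2<\infty$, and suppose that
\[
 K(u,\dd y)=\exp\big(\eta(y)\cdot F(u)-\psi(u)\big)\,\kappa(\dd y).
\]
With $\beta$ an independent standard Brownian motion in $\R^N$, put $S_\tau=\eta(Y)+\tau F(X_0)+\beta_\tau$. By \eqref{eq:U}, this is the task-dependent state for $F(X_0)$ in the variable $\tau$. Given a step $h>0$, a number of steps $J$, and Borel maps $r_\theta(\cdot,j):\R^N\to\R^N$ and $d_\theta:\R^N\to H$, run
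\[
 \widehat S_0=\eta(y),\qquad \widehat S_{j+1}=\widehat S_j+h\,r_\theta(\widehat S_j,j)+\sqrt h\,g_j,\qquad g_j\sim\cN(0,I_N)\ \text{i.i.d.}
\]
Let $\widehat\mu^y$ be the law of $d_\theta(\widehat S_J)$. Let $\mathcal W$ be the $1$-Wasserstein distance for the metric $\min(1,\|u-u'\|)$, and define
\[
 \varepsilon_{LOSS}=h\sum_{j=0}^{J-1}\E\big|r_\theta(S_{jh},j)-\E[F(X_0)\mid S_{jh}]\big|^2,\qquad
 \varepsilon_{DEC}=\E\min\big(1,\|X_0-d_\theta(S_{Jh})\|\big).
\]

\begin{theorem}\label{thm:conv}
We have
\[
 \E\,\mathcal W(\mu^Y,\widehat\mu^Y)\le\varepsilon_{DEC}+\tfrac12\sqrt{\varepsilon_{LOSS}+hM}.
\]
In the setting of Theorem~\ref{thm:adapted}(b), suppose $M_0=\E\|X_0\|^2+\E|G(X_0)|^2<\infty$. Let $F(u)$ consist of $G(u)$ and the first $d$ coordinates of $Qu$ in an orthonormal basis of $V^\perp$. Then $M\le M_0$ for all $d$, and the decoder $\E[X_0\mid S_{Jh}]$ has $\varepsilon_{DEC}\to0$ as $d\to\dim V^\perp$ and $Jh\to\infty$.
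\end{theorem}

\section{Examples}\label{sec:ex}

Let $(Au)_i=\ip{a_i}{u}$ for $i\le m$. In the first three examples the components of $Y$ are conditionally independent.

\paragraph{CT imaging with photon counts.}
The Beer--Lambert model is $Y_i\sim\mathrm{Poisson}(I_ie^{-\ip{a_i}{u}})$. It is nonlinear and non-Gaussian, but it satisfies \eqref{eq:exp} with $\eta(y)=-A^*y$ and $\psi(u)=\sum_iI_ie^{-\ip{a_i}{u}}$. So \eqref{eq:ucos} is exact with input $\lambda x-\cC A^*y$, for every prior and every vector of counts, including zero counts. Binary data with log-odds $\ip{a_i}{u}$ are covered in the same way, with $\eta(y)=A^*y$.

\paragraph{Deblurring with heavy-tailed noise.}
Let $Y=AX_0+\epsilon$, where the $a_i$ are linearly independent and $\epsilon_i$ has density $e^{\phi_i}$ with $\phi_i\in C^1(\R)$. The functions $\partial_{y_i}\ell=\phi_i'(y_i-\ip{a_i}{u})$ depend on different linear coordinates of $u$, and $\phi_i'$ is affine only for Gaussian noise. Hence $\rho$ is the number of non-Gaussian components. Student noise needs $m$ extra inputs with the OU process, and one with Theorem~\ref{thm:adapted}(c).

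\paragraph{Intensity measurements.}
Let $G_i(u)=\ip{a_i}{u}^2$, with linearly independent $a_i$ and Gaussian noise. Then $\rho=m$. If the prior has a second moment and gives no mass to the hyperplanes $\ip{a_i}{u}=0$, Assumption~\ref{ass:G} holds with $q=m$. Adapting the process again reduces $m$ extra inputs to one.

\paragraph{A variable operator.}
Let $H=\R^n$, let $A$ be an observed $n\times n$ standard Gaussian matrix, and let the noise be standard Gaussian. For the data $(A,y)$ we have $\ell=y\cdot Au-\frac12|Au|^2+\ell_0(A,y)$. The derivatives at $A=I$ span all quadratic forms modulo affine functions, so $\rho=n(n+1)/2$. This is attained by $c=A^\top A$. A representation of the OU score that serves all operators thus needs as many extra inputs as $A^\top A$ has free entries.

\section{Conclusion, limitations and future work}

The UCoS identity needs no support condition on the prior, and it expresses exactly the sufficiency of the shifted state. It extends unchanged to exponential families that are linear in the unknown. Other problems need extra inputs, and adapting the noising process to the forward map can reduce their number from $m$ to one.

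The lower bounds concern exact representations; approximate ones may be smaller. The explicit condition (iii) is proved for shifts in $\cC(H)$. Theorem~\ref{thm:adapted}(c) uses $m+1$ successive diffusions. Theorem~\ref{thm:conv} uses a weaker metric and a different scheme than Theorem~4.1 of \citet{ucos}, so it does not contain that result. It also gives no rate for the decoder, which can be ill-conditioned near self-intersections of $\Phi$. We report no numerical experiments, and whether the smaller input reduces training cost in practice remains to be tested.

\appendix

\section{Probability measures on Hilbert spaces}

By the Cameron--Martin theorem \citep[Chapter~2]{daprato}, translating $\cN(a,\tau\cC)$ by an element of $H_\cC$ preserves its null sets. For $a,h\in H$,
\begin{equation}\label{eq:CM}
 \frac{\dd\cN(a+\cC h,\tau\cC)}{\dd\cN(a,\tau\cC)}(z)
 =\exp\Big(\frac{\ip{h}{z-a}}{\tau}-\frac{\ip{h}{\cC h}}{2\tau}\Big).
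\end{equation}
We also use the Lusin--Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

\begin{lemma}\label{lem:ergodic}
A prior is ergodic if $\mu(H_\cC)=1$, or if $\mu\ll\nu$ for a probability measure $\nu$ under which the coordinates $\ip{\cdot}{e_j}$ are independent. Under an ergodic prior, every recoverable function is a.s.\ constant.
\end{lemma}

\begin{proof}
Let $B+H_\cC=B$. Then $B$ either contains $H_\cC$ or is disjoint from it, which settles the first case. Also $1_B(u)=1_B(u-P_du)$ for all $d$, so Kolmogorov's zero--one law settles the second.

Now let $f(X_0)=g(U)$ a.s. For $a\in\R$, the set $\{u:g(\tau u+W)\le a\text{ a.s.}\}$ is Borel and agrees $\mu$-a.e.\ with $\{f\le a\}$, by Fubini's theorem. It is invariant under $H_\cC$ by the Cameron--Martin theorem. Hence $\mu(f\le a)\in\{0,1\}$ for all $a$.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

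\subsection{Proof of Theorem~\ref{thm:identity}}

Let $\PP_0(\dd u,\dd z)=\mu(\dd u)\,\cN(\tau u,\tau\cC)(\dd z)$ be the law of $(X_0,U)$. For a Borel map $\eta:\cY\to H$ put
\[
 w(y,z)=\exp\Big(\frac{\ip{\eta(y)}{z}}{\tau}-\frac{\ip{\eta(y)}{\cC\eta(y)}}{2\tau}\Big).
\]

\begin{lemma}\label{lem:shift}
For all $u\in H$ and $y\in\cY$,
\begin{equation}\label{eq:shift}
 \cN(\tau u+\cC\eta(y),\tau\cC)(\dd z)=w(y,z)\,e^{-\ip{\eta(y)}{u}}\,\cN(\tau u,\tau\cC)(\dd z).
\end{equation}
Consequently, for $b=\cC\eta$ and any kernel $K$, the law of $(X_0,Y,\xi_t)$ is
\begin{equation}\label{eq:joint}
 w(y,z)\,e^{-\ip{\eta(y)}{u}}\,K(u,\dd y)\,\PP_0(\dd u,\dd z).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:CM} with $a=\tau u$ and $h=\eta(y)$. The left side of \eqref{eq:shift} is the law of $\xi_t$ given $X_0=u$ and $Y=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By \eqref{eq:exp} and \eqref{eq:joint}, the law of $(X_0,\xi_t)$ is $\bar w(z)e^{-\psi(u)}\PP_0$, where $\bar w(z)=\int w(y,z)\,\kappa(\dd y)$. The function $\bar w$ is positive, and it is finite $\PP_0$-a.e.

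Fix $y$ as in the statement and let $Z(y)$ be the normalizing constant of $\mu^y$. Let $X^y$ be the OU process started from $\mu^y$. By \eqref{eq:shift}, the law of $(X_0^y,\lambda X_t^y+\cC\eta(y))$ is $Z(y)^{-1}w(y,z)e^{-\psi(u)}\PP_0$.

These two laws are equivalent, and their density ratio depends only on $z$. They therefore have the same conditional law of $u$ given $z$. Taking its mean gives $\E[X_0^y\mid X_t^y]=r_t(\lambda X_t^y+\cC\eta(y))$ a.s., which is \eqref{eq:ucos}. Finally, $\Law(Y)$-a.e.\ $y$ qualifies, since $\E\|X_0\|<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

We first show that the conditional mean determines the conditional law, working with finitely many coordinates at a time. We then read off the form of $K$ from \eqref{eq:joint}.

\paragraph{(ii) implies (i).}
Since $\sigma(X_t,Y)=\sigma(\xi_t,Y)$, condition (ii) gives $\E[X_0\mid X_t,Y]=\E[X_0\mid\xi_t]$.

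\paragraph{(i) implies (ii).}
Fix a finite $d\le\dim H$. Put $pz=(\gamma_j^{-1/2}\ip{z}{e_j})_{j\le d}$ and $\zeta=(I-P_d)\xi_t$, and identify $\xi_t$ with $(p\xi_t,\zeta)$. Then
\[
 p\xi_t=\tau\,pX_0+pb(Y)+pW,
\]
where $pW\sim\cN(0,\tau I_d)$ is independent of $(X_0,Y,\zeta)$. In particular, the law of $p\xi_t$ given $(\zeta,Y)$ is equivalent to Lebesgue measure. Let $\nu_{\zeta,y}$ be a regular conditional law of $pX_0$ given $(\zeta,Y)$. By Bayes' formula, the law of $pX_0$ given $p\xi_t=a$, $\zeta$ and $Y=y$ is the probability measure
\[
 \pi_{a,\zeta,y}(\dd v)\propto\exp\Big(a\cdot v-pb(y)\cdot v-\frac\tau2|v|^2\Big)\nu_{\zeta,y}(\dd v).
\]
This is defined for every $a\in\R^d$. The function $\varphi_{\zeta,y}(a)=\log\int e^{a\cdot v}\pi_{0,\zeta,y}(\dd v)$ is finite and smooth on $\R^d$. It vanishes at $0$, and its gradient at $a$ is the mean of $\pi_{a,\zeta,y}$.

Let $D$ be the Borel set of pairs $(\zeta,y)$ such that $\nabla\varphi_{\zeta,y}(a)=p\,r_t(a,\zeta)$ for Lebesgue-a.e.\ $a$. By (i), $(\zeta,Y)\in D$ a.s. If $(\zeta,y)$ and $(\zeta,y')$ both lie in $D$, the two continuous gradients agree, so $\varphi_{\zeta,y}=\varphi_{\zeta,y'}$. Uniqueness of Laplace transforms gives $\pi_{0,\zeta,y}=\pi_{0,\zeta,y'}$, and then $\pi_{a,\zeta,y}=\pi_{a,\zeta,y'}$ for all $a$. Hence, almost surely,
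\[
 \pi_{p\xi_t,\zeta,Y}=\int\pi_{p\xi_t,\zeta,y'}\ \PP(Y\in\dd y'\mid\zeta).
\]
The right side is a function of $\xi_t$. So $P_dX_0$ and $Y$ are conditionally independent given $\xi_t$. The $\sigma$-fields $\sigma(P_dX_0)$ increase and generate $\sigma(X_0)$, and (ii) follows.

\paragraph{(ii) implies (iii).}
From now on $b=\cC\eta$. Put $\widetilde K(u,\dd y)=e^{-\ip{\eta(y)}{u}}K(u,\dd y)$. By \eqref{eq:joint}, $\Law(X_0,\xi_t)$ is equivalent to $\PP_0$, and
\begin{equation}\label{eq:Ygiven}
 \PP(Y\in\dd y\mid X_0=u,\ \xi_t=z)\propto w(y,z)\,\widetilde K(u,\dd y)\qquad\PP_0\text{-a.e.}
\end{equation}
The sets $\cY_j=\{j-1\le\|\eta\|<j\}$, $j\ge1$, partition $\cY$. For a nonzero measure $\sigma$ that is finite on each $\cY_j$, write $[\sigma]=\sigma/\sigma(\cY_{j_0})$, where $j_0$ is the first index of positive mass. Proportional measures have the same normalization. Define $\kappa_u=[\widetilde K(u,\cdot)]$. Then $\widetilde K(u,\cdot)=e^{-\psi(u)}\kappa_u$ with a real Borel function $\psi$, which is the formula in (iii).

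Let $\Pi(z,\cdot)$ be the law of $Y$ given $\xi_t=z$. By (ii), it equals the left side of \eqref{eq:Ygiven} for $\PP_0$-a.e.\ $(u,z)$. Therefore
\[
 \kappa_u=\big[w(\cdot,z)^{-1}\,\Pi(z,\cdot)\big]\qquad\PP_0\text{-a.e.}
\]
Since $\PP_0$ is the law of $(X_0,\lambda X_t)$, each function $u\mapsto\kappa_u(B)$ is recoverable.

\paragraph{(iii) implies (ii).}
For a.e.\ $u$ the measure $\kappa_u=e^{\psi(u)}\widetilde K(u,\cdot)$ is finite on every $\cY_j$. Consider the Borel functions $f\ge0$ for which $\int f(y,z)\,\kappa_u(\dd y)$ is $\PP_0$-a.e.\ equal to a Borel function of $z$. By recoverability they include the indicators of rectangles. The $\pi$--$\lambda$ theorem on each $\cY_j\times H$ and monotone convergence show that they include all $f\ge0$. By \eqref{eq:Ygiven},
\[
 \PP(Y\in B\mid X_0=u,\ \xi_t=z)=\frac{\int_Bw(y,z)\,\kappa_u(\dd y)}{\int w(y,z)\,\kappa_u(\dd y)} .
\]
This is a.e.\ a function of $z$ alone, which is (ii).

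\paragraph{Ergodic priors.}
Clearly \eqref{eq:exp} implies (iii). Conversely, if $\mu$ is ergodic and (iii) holds, each $\kappa_u(B\cap\cY_j)$ is a.s.\ constant by Lemma~\ref{lem:ergodic}. Letting $B$ run through a countable generating algebra shows that $\kappa_u$ equals one fixed measure for a.e.\ $u$. This is \eqref{eq:exp}, and Theorem~\ref{thm:identity} then gives the identity at all times.\qed

\subsection{Proof of Proposition~\ref{prop:rough}}

(a) The series $b(\epsilon)$ converges a.s., because $\cC A^*$ is Hilbert--Schmidt. We set $b(y)=0$ where the series diverges. Then $\xi_t=(\tau I+\cC A^*A)X_0+W+b(\epsilon)$. Put
\[
 R_i=Y_i-\tau^{-1}\ip{a_i}{U}=\epsilon_i-\tau^{-1}\ip{a_i}{W}.
\]
The pair $(R,\,W+b(\epsilon))$ is jointly Gaussian and independent of $X_0$, and $\E[R_i(W+b(\epsilon))]=\cC a_i-\cC a_i=0$. So $R$ is independent of $(X_0,\xi_t)$.

Next, $\xi_t-b(R)=(I+\tau^{-1}\cC A^*A)U$. If $v$ lies in the kernel of this operator, pairing with $A^*Av$ gives $Av=0$ and hence $v=0$. The operator is thus invertible by the Fredholm alternative. So $U$ and $Y$ are functions of $(\xi_t,R)$, and condition (ii) holds.

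(b) By tightness, a $\sigma$-compact set carries both $\mu$ and $\cN(0,\cC)$. Its linear span $E$ is $\sigma$-compact, and $U\in E$ a.s. By Baire's theorem $H$ is not $\sigma$-compact, so $E$ has infinite codimension. Choose an injective linear $b:\R^m\to H$ whose range meets $E$ only in $0$. Then $(z,y)\mapsto z+b(y)$ is injective on $E\times\R^m$. Hence $Y$ is a Borel function of $\xi_t$, and (ii) holds.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}

\paragraph{Part (a), step 1: inputs that are merged.}
Replace $\Psi$ by $\lambda^{-1}\Psi+e^{t/2}x$, so that \eqref{eq:rep} represents the conditional mean. Let $u=\cC h\ne0$ and consider the prior $\frac12(\delta_0+\delta_u)$. By \eqref{eq:CM}, its conditional mean is
\[
 D_u(x,y)=\sigma\Big(\lambda\ip hx-\frac\tau2\ip hu+\ell(y,u)-\ell(y,0)\Big)u,\qquad\sigma(a)=\frac1{1+e^{-a}} .
\]
For this prior, and for Dirac priors, both sides of \eqref{eq:rep} are continuous and $\Law(X_t,Y)$ has full support. So \eqref{eq:rep} holds everywhere for them.

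Suppose $\Xi(x,y)=\Xi(x',y')=\zeta$, and put $v=D_u(x,y)\in\cC(H)$. Let $r$ and $r'$ be the functions attached to $\frac12(\delta_0+\delta_u)$ and to $\delta_v$. Then $\Psi(x,y,r(\zeta))=v=\Psi(x,y,r'(\zeta))$, so $r(\zeta)=r'(\zeta)$ by injectivity. It follows that $D_u(x',y')=\Psi(x',y',r'(\zeta))=v$. Since $\sigma$ is injective,
\begin{equation}\label{eq:merge}
 \ell(y,\cC h)-\ell(y',\cC h)=\ell(y,0)-\ell(y',0)-\lambda\ip{h}{x-x'}\qquad\text{for all }h\in H.
\end{equation}

\paragraph{Step 2: data that cannot be merged.}
We may assume $\rho\ge1$. Choose $y_0$ and a $\rho$-dimensional subspace $E\subset\R^m$ such that $v\cdot\nabla_y\ell(y_0,\cdot)$ is not affine for any nonzero $v\in E$. Consider the second differences
\[
 \Delta f=f(u)+f(u')-2f\big(\tfrac12(u+u')\big),\qquad u,u'\in\cC(H).
\]
A continuous function annihilated by all of them is affine, because $\cC(H)$ is dense. The linear forms $v\mapsto\Delta(v\cdot\nabla_y\ell(y_0,\cdot))$ therefore separate the points of $E$. Pick $\Delta_1,\dots,\Delta_\rho$ whose forms are linearly independent. By the inverse function theorem,
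\[
 \chi(v)=\big(\Delta_j\ell(y_0+v,\cdot)\big)_{j\le\rho}
\]
is defined and injective on a closed ball $\{v\in E:|v|\le\varepsilon\}$ with $\varepsilon>0$.

\paragraph{Step 3: an antipodal pair.}
The Borsuk--Ulam theorem states that a continuous map from a $j$-dimensional sphere to $\R^{j'}$, $j'\le j$, takes equal values at some pair of antipodes. Suppose $k<\rho$. The sphere of radius $\varepsilon$ in $P_dH\times E$ has dimension $d+\rho-1\ge d+k$. Apply the theorem to $(x,v)\mapsto(\lambda x+P_db(x,y_0+v),\,c(x,y_0+v))$. This gives a point $(x_d,v_d)$ on the sphere with
\[
 2\lambda x_d=P_d\big(b(-x_d,y_0-v_d)-b(x_d,y_0+v_d)\big),\qquad c(x_d,y_0+v_d)=c(-x_d,y_0-v_d).
\]
If $\dim H<\infty$, take $d=\dim H$. Otherwise, by compactness, $v_d$ and the difference of the values of $b$ converge along a subsequence, and then $x_d$ converges in norm. In both cases we obtain $(x,v)$ with
\[
 \|x\|^2+|v|^2=\varepsilon^2,\qquad \Xi(x,y_0+v)=\Xi(-x,y_0-v).
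\]
The right side of \eqref{eq:merge} is affine in $h$, so $\chi(v)=\chi(-v)$ and hence $v=0$. Now \eqref{eq:merge} gives $\ip hx=0$ for all $h$. Thus $x=0$, a contradiction.

\paragraph{Part (b).}
Let $\pi(z,\dd u)$ be the law of $X_0$ given $U=z$. By \eqref{eq:joint}, the law of $X_0$ given $\xi_t=z$ and $Y=y$ is proportional to $e^{f(c(y),u)}\pi(z,\dd u)$. Its mean is a Borel function of $(z,c(y))$. For $\mu=\sum_ip_i\delta_{\cC h_i}$ with finitely many atoms, \eqref{eq:CM} gives $\pi(z,\{\cC h_i\})\propto p_i\exp(\ip{h_i}{z}-\frac\tau2\ip{h_i}{\cC h_i})$, so this function is continuous.

\paragraph{Part (c).}
Here $\nabla_y\ell=\Gamma^{-1}(G(u)-y)$, which gives the stated value of $\rho$. Write $\Gamma^{-1}G(u)=a_0+Au+Lg(u)$, with $A$ bounded linear, $L\in\R^{m\times\rho}$ and $g:H\to\R^\rho$ continuous. Part (b) applies with
\[
 \eta(y)=A^*y,\qquad c(y)=L^\top y,\qquad f(c,u)=c\cdot g(u)-\tfrac12G(u)\cdot\Gamma^{-1}G(u).
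\]
So $k=\rho$ is attained, and it is least by part (a).\qed

\subsection{Proof of Theorem~\ref{thm:adapted}}

(a) For $q=1$ we have $Q=I$ and there is nothing to prove. Let $q\ge2$. Fix $u\in\Omega$ and put $S=\{u'\in\Omega:G(u')=G(u)\}$.

At any $u'\in S$ the vectors $DG(u')e_j$ span a space of dimension at least $q$. So there are $q$ components of $G$, and a span $E$ of $q$ of the $e_j$, such that the derivative of these components is invertible on $E$. Let $P$ be the orthogonal projection onto $E$. By the implicit function theorem, a neighbourhood of $u'$ in $S$ lies in a graph $\{z:Pz=\phi((I-P)z)\}$, with $\phi$ of class $C^1$ on an open subset of $E^\perp$. By separability, countably many such graphs cover $S$.

Fix one graph and an index $i_0$. If $u+\sum_ia_iv_i$ lies on the graph and $a_{i_0}\ne0$, then
\[
 Pv_{i_0}=\frac1{a_{i_0}}\Big[\phi\Big((I-P)\Big(u+\sum_ia_iv_i\Big)\Big)-P\Big(u+\sum_{i\ne i_0}a_iv_i\Big)\Big].
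\]
Condition on $(I-P)v_{i_0}$ and on the other $v_i$. The right side is then a $C^1$ function of $a$ on an open subset of $\R^{q-1}$, so its range is a null set in the $q$-dimensional space $E$. Since $E$ is spanned by eigenvectors of $\cC$, the vector $Pv_{i_0}$ is independent of the conditioning variables and has a density on $E$. The event therefore has probability zero. Taking the union over graphs and indices, we find that a.s.\ $u+\sum_ia_iv_i\notin S$ for all $a\ne0$.

The vectors $DG(u)v_i$ are $q-1$ independent Gaussian vectors, each nondegenerate on the range of $DG(u)$. So they are a.s.\ linearly independent. In that case $\dim V=q-1$ and $DG(u)$ is injective on $V$, so $D\Phi(u)=(Q,DG(u))$ is bounded below.

The set of $(u,v_1,\dots,v_{q-1})$ on which the first conclusion fails is Borel, being the projection of an $F_\sigma$ set along the $\sigma$-compact space $\R^{q-1}\setminus\{0\}$. The set on which the second fails is Borel by continuity of $DG$. By Fubini's theorem, for almost every $(v_i)$ both conclusions hold for $\mu$-a.e.\ $u$. For $u'\in\Omega$, the equality $\Phi(u')=\Phi(u)$ means $u'\in(u+V)\cap S$, so it forces $u'=u$. The Lusin--Souslin theorem provides $\Phi^{-1}$.

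(b) The pair $(\Phi(X_0),Y)$ satisfies \eqref{eq:exp} on $H'$ with $\eta(y)=(0,T(y))$, and $\cC'\eta=\eta$. Apply Theorem~\ref{thm:identity}.

(c) The law of $Y_{<i}$ given $(X_0,Y_{\ge i})$ is $\prod_{j<i}K_j(\Theta_j,\cdot)$, a function of $\Theta_{<i}$. So $Y_{<i}$ and $(X_0,Y_{\ge i})$ are conditionally independent given $\Theta_{<i}$. Hence the law of $\Theta_i$ given $(\Theta_{<i},Y)$ depends only on $(\Theta_{<i},Y_{\ge i})$, and the same is true of its score at $x$. For $i\le m$ the input has $(i-1)+1+(m-i+1)=m+1$ entries. Finally $m+1\le\dim H'$, since $q\le\dim H$.\qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

Since $X_0$ is a.s.\ a Borel function of $\Phi(X_0)$, the law of $Y$ given $\Phi(X_0)$ is $K(X_0,\cdot)$. In $\R^N$ every prior is ergodic and the covariance is invertible. Theorem~\ref{thm:converse} therefore gives
\[
 K(u,\dd y)=\exp\big(\eta(y)\cdot\Phi(u)-\psi(\Phi(u))\big)\,\kappa'(\dd y)\qquad\text{for a.e. }u.
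\]
The measures $\kappa$, $\kappa'$ and $\Law(Y)$ are equivalent. Comparing with \eqref{eq:expG}, we find real Borel functions $\alpha_1,\alpha_2$ such that
\[
 T(y)\cdot G(u)-\eta(y)\cdot\Phi(u)=\alpha_1(u)+\alpha_2(y)\qquad\mu\otimes\kappa\text{-a.e.}
\]
By Fubini's theorem and the assumption on $T(Y)$, we can choose $y_0,\dots,y_m$ for which this holds for a.e.\ $u$ and the $T(y_i)$ are affinely independent. Subtracting the equation for $y_0$ from the others gives
\begin{equation}\label{eq:factor}
 G=L\Phi+a_0,\qquad L\in\R^{m\times N},\quad a_0\in\R^m .
\end{equation}
This holds a.e., and hence everywhere by continuity. The assumption on $G(X_0)$ makes $L$ surjective. Thus
\[
 \rank D\Phi\le\rank DG+\dim\ker L\le q+N-m .
\]
Suppose the maximal rank of $D\Phi$ were less than $n$. The rank is constant near a point where it is maximal. By the constant rank theorem, $\Phi$ is there independent of the last coordinate in a $C^1$ chart. By Fubini's theorem it is then injective on no set of full measure. So the rank $n$ is attained, and $N\ge n+m-q$.

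Now let $G(u)=(u_1,\dots,u_{m-1},|u|^2)$. The first part with $q=m$ gives $N\ge n$. Suppose $N=n$. By \eqref{eq:factor}, $|u|^2$ is an affine function of $\Phi(u)$, so $\Phi:\R^n\to\R^n$ is proper. It is not surjective, because $L$ is surjective and $G$ is not. Its degree, the signed number of preimages of any regular value, is therefore zero.

Since $D\Phi$ has rank $n$ somewhere, the image of $\Phi$ has an interior point. By Sard's theorem the image contains a regular value, which must have at least two preimages. So two disjoint open sets are mapped diffeomorphically onto the same nonempty open set $O$. A set of full measure meets each of them in a set whose image has full measure in $O$. Hence $\Phi$ is not injective on it, a contradiction.\qed

\section{Proofs for Section~\ref{sec:conv}}

We use the I--MMSE formula of \citet{guo}. If $\Theta$ is a square-integrable random vector, $g$ is an independent standard Gaussian vector, and $I$ denotes mutual information, then
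\[
 I(\Theta;\sqrt h\,\Theta+g)=\frac12\int_0^h\E\big|\Theta-\E[\Theta\mid\sqrt a\,\Theta+g]\big|^2\,\dd a .
\]

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put $\Theta=F(X_0)$ and $\cF_\tau=\sigma(Y,\,S_{\tau'}:\tau'\le\tau)$. By Bayes' formula and the Cameron--Martin formula for Brownian motion, the law of $X_0$ given $\cF_\tau$ is proportional to
\[
 \exp\Big(S_\tau\cdot F(u)-\frac\tau2|F(u)|^2-\psi(u)\Big)\mu(\dd u).
\]
Conditioning $X_0$ on $\cF_\tau$ is thus the same as conditioning on $S_\tau$. The function $e(\tau)=\E|\Theta-\E[\Theta\mid\cF_\tau]|^2$ is nonincreasing, and $e(0)\le M$. We may assume $\varepsilon_{LOSS}<\infty$.

\medskip\noindent\textbf{One step.}
Write $r_j=r_\theta(S_{jh},j)$. Let $\nu_j$ be the law of $S_{(j+1)h}-S_{jh}$ given $\cF_{jh}$. It is the mixture of the laws $\cN(h\Theta,hI)$ over the conditional law of $\Theta$. The divergence of a mixture from a fixed measure equals the mean divergence of its components minus the mutual information. Applying the I--MMSE formula conditionally on $\cF_{jh}$, we get
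\begin{align*}
 \E\,\mathrm{KL}\big(\nu_j\,\|\,\cN(hr_j,hI)\big)
 &=\frac h2\,\E|\Theta-r_j|^2-\frac12\int_{jh}^{(j+1)h}e(\tau)\,\dd\tau\\
 &\le\frac h2\Big(\E\big|r_j-\E[\Theta\mid S_{jh}]\big|^2+e(jh)-e((j+1)h)\Big).
\end{align*}

\medskip\noindent\textbf{Summation.}
Given $Y$, both chains start at $\eta(Y)$. The chain rule and the data processing inequality give
\[
 \E\,\mathrm{KL}\big(\Law(S_{Jh}\mid Y)\,\|\,\Law(\widehat S_J\mid Y)\big)\le\tfrac12(\varepsilon_{LOSS}+hM).
\]
By the inequalities of Pinsker and Jensen, the mean total variation distance between these laws is at most $\frac12\sqrt{\varepsilon_{LOSS}+hM}$. The same bound holds after applying $d_\theta$, and total variation dominates $\mathcal W$. The coupling $(X_0,d_\theta(S_{Jh}))$ shows that $\E\,\mathcal W(\mu^Y,\Law(d_\theta(S_{Jh})\mid Y))\le\varepsilon_{DEC}$. The triangle inequality gives the first claim.

\medskip\noindent\textbf{The decoder.}
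The bound $M\le M_0$ is Bessel's inequality. Use one sequence of independent Brownian motions for all $d$, so that the $\sigma$-fields $\cF_\tau$ increase with both $d$ and $\tau$. Since $S_\tau/\tau\to F(X_0)$ a.s., together they determine $\Phi(X_0)$. By Theorem~\ref{thm:adapted}(a) they determine $X_0$. Martingale convergence then gives $\E[X_0\mid S_\tau]=\E[X_0\mid\cF_\tau]\to X_0$ in $L^1$, and so $\varepsilon_{DEC}\to0$.
\end{proof}

\end{document}
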